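\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cR}{\mathcal R}
\newcommand{\rs}{\rho^{\mathrm s}}
\DeclareMathOperator{\lag}{lag}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Sign Symmetries in Minimizing Sums of Rational Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Wang, and Zheng block-diagonalize the semidefinite relaxations of a sum of rational functions by letting each ratio use its own sign symmetries. This can weaken the bounds, and we ask how many additional relaxation orders make up for the loss. For certificates in a preordering, the lag is at most logarithmic in the inverse error of the dense relaxation. It is bounded when no denominator vanishes on the complex Zariski closure of the minimizers, and in particular when there are finitely many minimizers. For ratios satisfying a generic transversality condition, the lag is at most linear in the order, which is sharp, and we characterize finite convergence of both hierarchies. Without transversality, the dense relaxation can be exact at order one while no symmetry adapted relaxation is exact. We also determine, up to an absolute constant, the worst-case order needed to symmetrize a certificate. It is proportional to the size of the symmetry group, so order two can become order $2^n$. An application to generalized Rayleigh quotients is included.
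\end{abstract}

\section{Introduction}
We study semidefinite relaxations of the problem
\begin{equation}\label{eq:srfo}
\rho:=\min_{x\in K}f(x),\qquad f:=\sum_{i=1}^N\frac{p_i}{q_i},\qquad
K:=\{x\in\RR^n\mid g_1(x)\ge0,\dots,g_m(x)\ge0\},\tag{SRFO}
\end{equation}
with $N\ge2$ and real polynomials $p_i,q_i,g_j$. Let $Q_k$ be the set of polynomials $\sigma_0+\sum_j\sigma_jg_j$ in which each $\sigma_j$ is a sum of squares (SOS) and each summand has degree at most $2k$. The following assumption is in force everywhere.

\begin{assumption}\label{as:main}
(i) $K$ is nonempty and compact; (ii) every $q_i$ is positive on $K$; (iii) $Q_kQ_l\subseteq Q_{k+l}$ for all $k,l$.
\end{assumption}

Condition (iii) holds when $K$ is given by one inequality and any number of equations, each written as two inequalities. It thus covers balls and spheres. In general it can be arranged by appending the products of the $g_j$, which does not change the sign symmetries.

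There are three natural hierarchies for \eqref{eq:srfo}. One may pass to a common denominator and use the relaxations for a single ratio \cite{JdK,NDG}; we call these bounds $\tau_k$. Bugarin, Henrion, and Lasserre \cite{BHL} avoid the large common denominator by giving each ratio its own measure. The SOS form of their hierarchy, with bounds $\rho_k$, was derived by Guo, Wang, and Zheng \cite{GWZ}. It replaces each ratio except the first by a polynomial minorant. The same authors obtain a much cheaper hierarchy, with bounds $\rs_k$, by requiring each minorant to have the sign symmetries of its own ratio. All problems on which they run this third hierarchy satisfy (iii).

Reduction by a symmetry of the whole problem loses nothing \cite{GP,WML}. Here the group varies from one ratio to the next, and $f$ may have no symmetry at all. It is shown in \cite[Theorem 4.7]{GWZ} that $\rs_k\le\rho_k$, with equality if all groups coincide, and that $\rs_k\to\rho$. In \cite[Example 4.8]{GWZ} the inequality is strict, but one more order repairs the loss. This suggests asking how large
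\[
\lag(k):=\min\{l\ge0\mid \rs_{k+l}\ge\rho_k\}
\]
can be, and whether it is always finite.

To our knowledge this question has not been considered, and the available theory does not answer it. Exactness of $\rho_k$ can be detected a posteriori by a rank test \cite[Theorem 2.2]{BHL}. Finite convergence under optimality conditions is known for polynomial optimization \cite{Nie} and for moment problems with finitely many constraints \cite{HNY}, whereas the formulation in \cite{BHL} has infinitely many. Rates for such problems are given in \cite{STL} and, assuming dual attainment, in \cite{GM}, but they do not compare two hierarchies on the same instance. The closest analogue is the work of Nie, Qu, Tang, and Zhang \cite{NQTZ}, who characterize tightness under correlative sparsity by the existence of a splitting of the objective.

\medskip
\noindent\textbf{Contributions.} Call an instance \emph{pole-free} if $q_2,\dots,q_N$ have no zero on the complex Zariski closure of the set of minimizers.
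\begin{enumerate}
\item Every instance satisfies $\lag(k)=O(\log(2+1/(\rho-\rho_k)))$. On a pole-free instance the three hierarchies agree up to a constant shift of the order, so the lag is bounded (Corollary \ref{cor:lag}). This includes every instance with finitely many minimizers, however degenerate.
\item For \emph{transversal} ratios, which include those with constant numerators and generic ratios on a ball or sphere, $\lag(k)=O(k)$. The sequences $\rho_k$ and $\rs_k$ then converge finitely if and only if $\tau_k$ does and the instance is pole-free (Theorem \ref{th:criterion}). Linear lag occurs (Example \ref{ex:linear}). Without transversality, $\lag(1)=\infty$ is possible for a convex problem in two variables (Example \ref{ex:infinite}).
\item For transversal ratios, any dense certificate of order $k$ can be made symmetric, with the same bound, at order $O(R(k+\sqrt\kappa\log H))$ when the degrees of the auxiliary data are fixed. Here $R$ is the size of the largest group, $\kappa$ bounds the variation of the denominators, and $H$ bounds the coefficients. This is sharp in all four parameters simultaneously (Theorems \ref{th:upper} and \ref{th:lower}).
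\end{enumerate}
Our upper bounds use Assumption \ref{as:main}(iii). We do not know whether they hold for all Archimedean quadratic modules.

Section \ref{sec:pre} defines the hierarchies and collects some tools. Sections \ref{sec:lag}, \ref{sec:trans}, and \ref{sec:worst} prove the three contributions in turn. Section \ref{sec:ex} contains the examples, and Section \ref{sec:app} treats sums of generalized Rayleigh quotients.

\section{Notation and Preliminaries}\label{sec:pre}
Let $Z\subseteq K$ be the set of minimizers of $f$. For $X\subseteq\RR^n$, let $X_\CC$ be its Zariski closure in $\CC^n$. For a polynomial $w$, we write $\|w\|_X:=\sup_X|w|$, and $\|w\|_1$ for the sum of the absolute values of its coefficients. Except in Section \ref{sec:worst}, the letters $C$ and $L$ denote constants that may depend on the instance and may grow from line to line; $L$ is an integer.

\subsection{The three hierarchies}
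For $r\in\mathbb Z_2^n$, let $\theta_r$ be the substitution $x_j\mapsto(-1)^{r_j}x_j$. For $i\ge2$, let $\cR_i$ be the group of all $r$ such that $\theta_r$ fixes $p_i$, $q_i$, and every $g_j$. Given $c\in\RR$ and polynomials $h_2,\dots,h_N$, put
\[
s_1:=p_1+\Big(\sum_{i\ge2}h_i-c\Big)q_1,\qquad s_i:=p_i-h_iq_i\quad(i\ge2),
\]
so that
\begin{equation}\label{eq:sum}
f-c=\sum_{i=1}^N s_i/q_i .
\end{equation}
Let $d_{\min}$ be the least integer such that all $p_i,q_i,g_j$ have degree at most $2d_{\min}$. For $k\ge d_{\min}$, the dense relaxation is
\begin{equation}\label{eq:D}
\rho_k:=\sup\big\{c\ \big|\ s_1,\dots,s_N\in Q_k,\ \deg h_i\le2k-\max\{\deg q_1,\deg q_i\}\big\}.\tag{D$k$}
\end{equation}
The symmetry adapted bound $\rs_k$ is the same supremum with each $h_i$ required to be $\cR_i$-invariant. In \cite{GWZ} the Gram matrices are also required to be block-diagonal, but by averaging this is no further restriction \cite[Remark 4.6]{GWZ}. Since $s_i\in Q_k$ implies $\deg h_i\le2k$, we have for $k\ge d_{\min}$:
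\begin{equation}\label{eq:feas}
\text{if each $h_i$ is $\cR_i$-invariant and $s_1,\dots,s_N\in Q_k$, then }c\le\rs_{k+d_{\min}}.
\end{equation}
The common denominator bound is defined by
\[
\hat q:=q_1\cdots q_N,\qquad F_c:=\hat q\,(f-c)\in\RR[x],\qquad \tau_k:=\sup\{c\mid F_c\in Q_k\}.
\]

\subsection{Positivity certificates}
By Assumption \ref{as:main}, $Q:=\bigcup_kQ_k$ is a preordering, and two classical theorems apply.

\begin{theorem}\label{th:classical}
(i) \cite{Schm} Every polynomial that is positive on $K$ lies in $Q$.

(ii) \cite{Ste} If $a,F\in\RR[x]$ and $a$ vanishes on $\{x\in K\mid F(x)\le0\}$, then $T_1F=a^{2\nu}+T_0$ for some $T_0,T_1\in Q$ and $\nu\ge1$.
\end{theorem}

For $\beta\ge0$, write $|w|\preceq_k\beta$ if $\beta\pm w\in Q_k$. Every fixed polynomial satisfies such a bound. These bounds can be added. They can also be multiplied, the orders adding up, because
\[
2(\beta\beta'\pm ww')=(\beta+w)(\beta'\pm w')+(\beta-w)(\beta'\mp w').
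\]
After scaling the variables and the pairs $(p_i,q_i)$, which changes none of the hierarchies, we may fix $\kappa\ge2$ and $d\ge1$ with
\begin{equation}\label{eq:normal}
1-x_j^2,\quad q_i-1,\quad\kappa-q_i\ \in Q_d\qquad\text{for all }i,j.
\end{equation}

\begin{lemma}\label{lem:basic}
(i) If $\deg w\le2k$, then $|w|\preceq_{k+d}\|w\|_1$.

(ii) If a univariate polynomial $\psi$ of degree $l$ is nonnegative on $[1,\kappa]$, then $\psi(q_i)\in Q_{dl}$.
\end{lemma}
\begin{proof}
(i). Let $u,v$ be monomials of degree at most $k$. Telescoping gives $1-u^2\in Q_{k+d}$, and $2(1\pm uv)=(u\pm v)^2+(1-u^2)+(1-v^2)$.

(ii). By the Markov--Luk\'acs theorem, $\psi$ is a combination of $1$, $t-1$, $\kappa-t$, and $(t-1)(\kappa-t)$ with SOS coefficients and with all terms of degree at most $l$. Substitute $t=q_i$.
\end{proof}

For $0<\eta\le1/2$, let $\phi_\eta$ be the Chebyshev polynomial of the interval $[1,\kappa]$ of degree $\lceil\frac14\sqrt\kappa\log(4/\eta)\rceil$, normalized by $\phi_\eta(0)=1$. This is the residual polynomial familiar from iterative linear solvers. Let $\chi_\eta(t):=(1-\phi_\eta(t)^2)/t$, which is a polynomial. The standard bound $|\phi_\eta|\le2\exp(-2\deg\phi_\eta/\sqrt\kappa)$ gives
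\begin{equation}\label{eq:cheb}
\phi_\eta^2\le\eta,\qquad(1-\eta)/\kappa\le\chi_\eta\le1\qquad\text{on }[1,\kappa].
\end{equation}
We also need Chebyshev's growth inequality. If $P$ is univariate of degree at most $D$ and $y$ is real with $|y|\ge1$, then
\begin{equation}\label{eq:growth}
|P(y)|\le\|P\|_{[-1,1]}\min\big\{(2|y|)^D,\ \exp\big(D\sqrt{y^2-1}\big)\big\}.
\end{equation}

\section{Common denominators and lag analysis}\label{sec:lag}
In this section we compare $\rho_k$ and $\rs_k$ by way of $\tau_k$. A dense certificate gives a common denominator certificate at once. The work lies in splitting the latter into invariant pieces.

\subsection{Splitting a certificate}
The next proposition removes denominators by using bounds that hold inside $Q$. This idea goes back to algebraic proofs of Schm\"udgen's theorem \cite{BW} and to the basic lemma of \cite{KMS}. Here we must also produce invariant minorants, at a cost in the order that does not depend on $k$.

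\begin{proposition}\label{prop:split}
Fix $e\in\RR[x]$ with $e\equiv1\pmod{q_2\cdots q_N}$. There is a constant $L$ with the following property. If $c\in[\rho-1,\rho]$, $M\ge2$, and $MF_c-e^2\in Q_k$, then $c\le\rs_{k+l}$ for all $l\ge L\log M$.
\end{proposition}
\begin{proof}
In this proof $i$ and $j$ range over $2,\dots,N$. Fix constants $c_i<\min_Kp_i/q_i$, so that $p_i-c_iq_i\in Q$. Put $\Pi_i:=\prod_{r\in\cR_i}\theta_re$. Since $q_i$ is $\cR_i$-invariant, $\Pi_i\equiv1\pmod{q_i}$. Hence $w_i:=(1-\Pi_i^2)/q_i$ is an invariant polynomial. For a small $\eta>0$ to be chosen, let
\[
E_i:=\phi_\eta(q_i)^2\Pi_i^2,\qquad u_i:=\chi_\eta(q_i)+\phi_\eta(q_i)^2w_i,\qquad h_i:=p_iu_i+c_iE_i .
\]
Then $h_i$ is $\cR_i$-invariant, $q_iu_i=1-E_i$, and $s_i=E_i(p_i-c_iq_i)$.

Let $*$ stand for an order of size $O(\log(1/\eta))$, uniformly in $c$, $M$, and $k$. Thus $s_i\in Q_*$ for $i\ge2$. By Lemma \ref{lem:basic}(ii) and \eqref{eq:cheb},
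\[
|\phi_\eta(q_i)^2|\preceq_*\eta,\qquad|\chi_\eta(q_i)|\preceq_*1,\qquad\chi_\eta(q_i)-\tfrac1{2\kappa}\in Q_* .
\]
The polynomials $\Pi_i$ and $w_i$ are fixed. For $\eta$ below a constant threshold we therefore have $|E_i|\preceq_*C$, $|u_i|\preceq_*C$, and $u_i-\frac1{4\kappa}\in Q_*$. It follows that $U:=\prod_iu_i$ satisfies $U-\omega\in Q_*$, where $\omega:=(4\kappa)^{1-N}$.

Now compare
\begin{align*}
UF_c&=(p_1-cq_1)\prod_i(1-E_i)+q_1\sum_ip_iu_i\prod_{j\ne i}(1-E_j),\\
s_1&=(p_1-cq_1)+q_1\sum_i(p_iu_i+c_iE_i).
\end{align*}
After expansion, every term of $s_1-UF_c$ contains a factor
\[
E_i=e^2\,\phi_\eta(q_i)^2\prod_{r\in\cR_i\setminus\{0\}}(\theta_re)^2.
\]
Its other factors are fixed polynomials, the bounded number $c$, and some of the $u_j$ and $E_j$. Hence $s_1-UF_c=e^2\Delta$ with $|\Delta|\preceq_*C\eta$, and
\[
s_1=\frac UM\,(MF_c-e^2)+e^2\Big(\frac{U-\omega}M+\Big(\frac\omega M+\Delta\Big)\Big).
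\]
Take $\eta=1/(C'M)$ with a constant $C'$ so large that $\eta$ is below the threshold and $C\eta\le\omega/M$. Then $s_1\in Q_{k+*}$ with $*=O(\log M)$, and \eqref{eq:feas} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:stengle}
Let $a\in\RR[x]$ vanish on $Z$. There are $\nu$, $C$, and $L$ such that $F_c\in Q_k$ implies $CF_c-a^{2\nu}\in Q_{k+L}$, for all $c$ and $k$.
\end{lemma}
\begin{proof}
We have $Z=\{x\in K\mid F_\rho(x)\le0\}$, so $T_1F_\rho=a^{2\nu}+T_0$ with $T_0,T_1\in Q$. Choose $C$ with $C-T_1\in Q$. If $F_c\in Q_k$, then $c\le\rho$, and
\[
CF_c-a^{2\nu}=(C-T_1)F_c+T_0+(\rho-c)T_1\hat q\in Q_{k+L}.\qedhere
\]
\end{proof}

\subsection{Bounds on the lag}
Recall that the instance is \emph{pole-free} if $q_2\cdots q_N$ has no zero on $Z_\CC$. This holds if each $q_i$ takes only finitely many values on $Z$, since it then takes the same positive values on $Z_\CC$.

\begin{theorem}\label{th:transfer}
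There is a constant $L$ such that the following hold whenever $F_c\in Q_k$.
\begin{enumerate}
\item[(i)] If $c<\rho$, then $c\le\rs_{k+l}$ for all $l\ge L\log\big(2+\frac1{\rho-c}\big)$.
\item[(ii)] If the instance is pole-free, then $c\le\rs_{k+L}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\rs_k\to\rho$ by \cite[Theorem 4.7]{GWZ}, a large $L$ takes care of all $c<\rho-1$. So let $\varepsilon:=\rho-c\in[0,1]$.

(i). Apply Lemma \ref{lem:stengle} with $a=F_\rho$. As $\varepsilon\hat q=F_c-F_\rho$, we can write $(\varepsilon\hat q)^{2\nu}=F_\rho^{2\nu}+w_cF_c$, where $w_c$ is a fixed polynomial in $x$ and $c$. After enlarging the constants, $|w_c|\preceq_LC$ uniformly in $c\in[\rho-1,\rho]$. Also $\hat q^{2\nu}-1\in Q$ by \eqref{eq:normal}. Therefore
\[
2CF_c-\varepsilon^{2\nu}=(CF_c-F_\rho^{2\nu})+(C-w_c)F_c+\varepsilon^{2\nu}(\hat q^{2\nu}-1)\in Q_{k+L}.
\]
Now use Proposition \ref{prop:split} with $e=1$ and $M=2C\varepsilon^{-2\nu}$.

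(ii). By Hilbert's Nullstellensatz, some real polynomial $a\equiv1\pmod{q_2\cdots q_N}$ vanishes on $Z$. By Lemma \ref{lem:stengle}, Proposition \ref{prop:split} applies with $e=a^\nu$ and a constant $M$.
\end{proof}

\begin{corollary}\label{cor:lag}
There is a constant $L$ such that
\[
\lag(k)\le L\log\Big(2+\frac1{\rho-\rho_k}\Big)\qquad\text{whenever }\rho_k<\rho.
\]
If the instance is pole-free, for example if $Z$ is finite, then
\[
\rs_k\le\rho_k\le\tau_{k+L}\le\rs_{k+2L}\qquad\text{for all }k\ge d_{\min}.
\]
\end{corollary}
\begin{proof}
Choose $L_0$ such that $\hat q$ and all $\hat q/q_i$ lie in $Q_{L_0}$. By \eqref{eq:sum}, a feasible point of \eqref{eq:D} gives $F_c=\sum_i(\hat q/q_i)s_i\in Q_{k+L_0}$. Decreasing $c$ adds a positive multiple of $\hat q$. Thus
\begin{equation}\label{eq:easy}
F_c\in Q_{k+L_0}\ \text{ for all }c<\rho_k,\qquad\text{and so}\qquad\rho_k\le\tau_{k+L_0}.
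\end{equation}
Both claims now follow from Theorem \ref{th:transfer}.
\end{proof}

\section{Transversal ratios and finite convergence}\label{sec:trans}
Corollary \ref{cor:lag} leaves open the case where $\rho_k=\rho$ on an instance that is not pole-free. We show that this case does not occur for ratios in general position.

\subsection{Transversality}
\begin{definition}\label{def:trans}
A ratio $p/q$ is \emph{transversal} if there are a polynomial vector field $\xi=\sum_j\xi_j\,\partial/\partial x_j$, polynomials $\alpha,\beta,\lambda,\lambda_1,\dots,\lambda_m$, and $\gamma\in Q\cap-Q$ such that
\[
\xi g_j=\lambda_jg_j\ \ (1\le j\le m),\qquad\xi q=\lambda q,\qquad\xi p+\alpha p=1+\beta q+\gamma .
\]
\end{definition}

The definition concerns one ratio at a time and says nothing about the minimizers. If $p$ and $q$ have no common complex zero, for instance if $p$ or $q$ is a nonzero constant, it holds with $\xi=0$. The name comes from the following test.

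\begin{proposition}\label{prop:test}
Suppose that each $g_j$ is, up to sign, a product of some of the polynomials $b_1,\dots,b_\ell$, and that the equality constraints are among these polynomials. Let $V\subseteq\CC^n$ be the zero set of the equality constraints. Suppose that at every common zero $z\in V$ of $p$ and $q$, the gradients of $p$, $q$, and the $b_t$ vanishing at $z$ are linearly independent. Then $p/q$ is transversal.
\end{proposition}
\begin{proof}
Let $\xi$ range over the vector fields satisfying the first two conditions of Definition \ref{def:trans}. The polynomials $\xi p+\alpha p-\beta q-\gamma$ then form an ideal, and it suffices to show that this ideal has no complex zero $z$. Such a zero lies in $V$ and satisfies $p(z)=q(z)=0$. Let $T:=\{t\mid b_t(z)=0\}$. Choose variables $x_I$ for which the Jacobian determinant of $(p,q,b_T)$ is nonzero at $z$, and define
\[
\xi w:=\Big(\prod_{t\notin T}b_t\Big)\det\frac{\partial(w,q,b_T)}{\partial x_I}.
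\]
Then $\xi q=0$, each $b_t$ divides $\xi b_t$, and $(\xi p)(z)\ne0$. This is a contradiction.
\end{proof}

On a ball, sphere, or box, generic smoothness shows that $(p+a)/(q+b)$ passes this test for all $(a,b)\in\RR^2$ outside a proper algebraic subset. Such a perturbation preserves the sign symmetries.

We use transversality through one identity. For any polynomial $h$ and $s=p-hq$,
\begin{equation}\label{eq:key}
e:=\xi s+\alpha s-\gamma=1+qv,\qquad\text{where }v:=\beta-\xi h-(\lambda+\alpha)h .
\end{equation}

\subsection{A criterion for finite convergence}
As in Bernstein's classical approximation theorem, a complex pole limits the speed of convergence. We need the Bernstein--Walsh inequality on varieties.

\begin{lemma}\label{lem:BW}
Let $X\subseteq\RR^n$ be compact and semialgebraic, and let $B\subseteq X_\CC$ be compact. There is a constant $C$ such that $\|w\|_B\le C^{\deg w}\|w\|_X$ for all polynomials $w$.
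\end{lemma}
\begin{proof}
Sadullaev \cite{Sad} proved this inequality for compact subsets $X,B$ of an irreducible complex algebraic set $V$, provided that $X$ is not pluripolar in $V$. Apply it to each component $V$ of $X_\CC$. The set $X\cap V$ is semialgebraic and Zariski dense in $V$. It therefore contains a nonempty open subset of the nonsingular real points of $V$, and so it is not pluripolar.
\end{proof}

\begin{theorem}\label{th:pole}
Suppose that for some $i\ge2$ the ratio $p_i/q_i$ is transversal and $q_i$ has a zero $z^*\in Z_\CC$. Then $\rho-\rho_k\ge C^{-k}$ for all $k\ge d_{\min}$.
\end{theorem}
\begin{proof}
Take a feasible point of \eqref{eq:D} and a number $\varepsilon$ with $\rho-c<\varepsilon\le1$. It suffices to prove $\varepsilon\ge C^{-k}$. Put $s:=s_i$. By \eqref{eq:sum}, $0\le s\le q_i(f-c)$ on $K$. Hence $\|s\|_K\le C$ and $\|s\|_Z\le C\varepsilon$.

There is $t_0>0$ such that, for every $z\in Z$, the integral curve $\zeta$ of $\xi$ with $\zeta(0)=z$ is holomorphic near $\{|t|\le t_0\}$ and stays within distance one of $z$ there. The equations $\xi g_j=\lambda_jg_j$ show that $\zeta(t)\in K$ for real $t$. By the identity theorem, $\zeta(t)\in K_\CC$ for complex $t$. Thus $\psi:=s\circ\zeta$ is nonnegative for real $t$, and $|\psi|\le C^k$ on the disc by Lemma \ref{lem:BW}. Cauchy's estimates give
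\[
0\le\psi(t)\le\psi(0)+\psi'(0)t+2C^k(t/t_0)^2\qquad(-t_0/2\le t\le t_0/2).
\]
Taking $t=\pm t_0\sqrt\varepsilon/2$, we obtain $|(\xi s)(z)|=|\psi'(0)|\le C^k\sqrt\varepsilon$ with a larger $C$.

Since $\gamma$ vanishes on $K$, the polynomial $e$ of \eqref{eq:key} satisfies $\|e\|_Z\le C^k\sqrt\varepsilon$. It has degree $O(k)$, and $e(z^*)=1$. A second application of Lemma \ref{lem:BW} gives $1\le C^k\sqrt\varepsilon$.
\end{proof}

\begin{theorem}\label{th:criterion}
Let $p_2/q_2,\dots,p_N/q_N$ be transversal. Then $\lag(k)\le Ck$ for all $k\ge d_{\min}$, and the following are equivalent:
\begin{enumerate}
\item[(a)] $\rs_k=\rho$ for some $k$;
\item[(b)] $\rho_k=\rho$ for some $k$;
\item[(c)] $\tau_k=\rho$ for some $k$, and the instance is pole-free.
\end{enumerate}
If $\tau_k=\rho$ for some $k$ but the instance is not pole-free, then for all large $k$,
\[
C^{-k}\le\rho-\rho_k\le\rho-\rs_k\le\exp(-k/C).
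\]
\end{theorem}
\begin{proof}
On a pole-free instance the lag is bounded. Otherwise, insert Theorem \ref{th:pole} into the first bound of Corollary \ref{cor:lag}.

Clearly (a) implies (b). By \eqref{eq:easy} and Theorem \ref{th:pole}, (b) implies (c). By Corollary \ref{cor:lag}, (c) implies (a).

In the last situation the lower bound is Theorem \ref{th:pole}. There is also a $k_0$ with $F_c\in Q_{k_0}$ for all $c<\rho$. Theorem \ref{th:transfer}(i) with $\rho-c=\exp(-k/(2L))$ gives the upper bound.
\end{proof}

\section{The worst-case cost of symmetrization}\label{sec:worst}
The constants above depend on the instance. We now determine how the cost depends on the size of the groups and of the data. In this section all implied constants are absolute, and $R:=\max_{i\ge2}|\cR_i|$.

\subsection{An upper bound}
\begin{theorem}\label{th:upper}
Assume \eqref{eq:normal}. Let $(c,h_2,\dots,h_N)$ be feasible for \eqref{eq:D}, and let $H\ge\max\{k,\kappa\}$. Suppose that for each $i\ge2$:
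\begin{enumerate}
\item[(i)] $p_i/q_i$ is transversal, with $\pm\gamma\in Q_d$ and with $\xi_j,\alpha,\beta,\lambda,\lambda_j$ of degree at most $d$;
\item[(ii)] the polynomials $\xi_j,\alpha,\beta,\lambda,\lambda_j,g_j,q_i,h_i$ have $\|\cdot\|_1$-norm at most $H$;
\item[(iii)] $s_i=\sum_\mu G_\mu a_\mu^2$, where $G_\mu\in\{1,g_1,\dots,g_m\}$, $\deg(G_\mu a_\mu^2)\le2k$, and $\sum_\mu\|a_\mu\|_1^2\le H$.
\end{enumerate}
Then $c\le\rs_{k'}$ for some $k'=O\big(R(k+d\sqrt\kappa\log H)\big)$.
\end{theorem}
\begin{proof}
It suffices to find $\cR_i$-invariant polynomials $\tilde h_i$ such that $p_i-\tilde h_iq_i$ and $\tilde h_i-h_i$ have certificates of the stated order. Indeed, replacing $h_i$ by $\tilde h_i$ adds $q_1(\tilde h_i-h_i)$ to $s_1$, and then \eqref{eq:feas} applies. We fix $i\ge2$ and drop it from the notation.

\emph{Step 1: $s$ dominates the square of a polynomial congruent to $1$.} This is an algebraic form of Glaeser's inequality \cite{Gla}. Write $\xi G_\mu=\lambda_\mu G_\mu$ and put
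\[
b_\mu:=2\xi a_\mu+(\lambda_\mu+\alpha)a_\mu,\qquad s':=\sum_\mu G_\mu b_\mu^2,\qquad e_0:=\xi s+\alpha s=\sum_\mu G_\mu a_\mu b_\mu .
\]
We have $\|b_\mu\|_1\le4H^2\|a_\mu\|_1$, so $\|s'\|_1\le M_1:=16H^6$. Let $e=e_0-\gamma=1+qv$ be as in \eqref{eq:key}, and note that $\|v\|_1\le5H^3$. Lagrange's identity gives
\[
M_1s-e^2=(M_1-s')s+\sum_{\mu<\nu}G_\mu G_\nu(a_\mu b_\nu-a_\nu b_\mu)^2+\gamma(e_0+e)\in Q_{O(k+d)}.
\]
For the first term we used Lemma \ref{lem:basic}(i). For the last, write $e_0+e$ as a difference of two squares.

\emph{Step 2: an invariant minorant.} Let $\bar h$ and $\bar s=p-\bar hq\in Q_k$ be the averages of $h$ and $s$ over $\cR$. Put
\[
\Pi:=\prod_{r\in\cR}\theta_re,\qquad w:=\frac{1-\Pi^2}q,\qquad h^*:=pw+\Pi^2\bar h .
\]
These are invariant polynomials, and
\[
p-h^*q=\Pi^2\bar s,\qquad h^*-h=ws+w'e^2,\qquad\text{where }w':=(\bar h-h)\prod_{r\ne0}(\theta_re)^2 .
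\]
Expanding $\Pi^2=\prod_r(1+q\,\theta_rv)^2$ shows that $w$ has degree $O(R(k+d))$ and $\|\cdot\|_1$-norm at most some $M_0=H^{O(R)}$. The same holds for $w'$. With $M:=M_0(1+M_1)$, Lemma \ref{lem:basic}(i) and Step 1 give
\[
h^*-h+Ms=(M_0+w)s+(M_0+w')e^2+M_0(M_1s-e^2)\in Q_{O(R(k+d))}.
\]

\emph{Step 3: removing the factor $M$.} Let $\eta:=1/(1+M\kappa)$, so that $\chi_\eta-M\phi_\eta^2\ge0$ on $[1,\kappa]$ by \eqref{eq:cheb}. The invariant polynomial $\tilde h:=\phi_\eta(q)^2h^*+\chi_\eta(q)p$ satisfies
\begin{align*}
p-\tilde hq&=\phi_\eta(q)^2\,\Pi^2\,\bar s,\\
\tilde h-h&=\phi_\eta(q)^2(h^*-h+Ms)+(\chi_\eta-M\phi_\eta^2)(q)\,s .
\end{align*}
Since $\deg\phi_\eta=O(R\sqrt\kappa\log H)$, Lemma \ref{lem:basic}(ii) gives certificates of the required order.
\end{proof}

\subsection{A matching lower bound}
\begin{theorem}\label{th:lower}
Let $n\ge2$, $k\ge2$, $\kappa\ge2$, and $\Lambda\ge\max\{9\kappa,n,k\}$. On the unit ball of $\RR^n$, put
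\[
q_2:=\tfrac{\kappa+1}2+\tfrac{\kappa-1}2x_n,\qquad\psi:=\Lambda x_1+\sum_{j=2}^{n-1}x_j+x_n^{k-1},\qquad f:=\frac{q_2\psi^2-2\psi}1+\frac1{q_2}.
\]
Then $R=2^{n-1}$, and \eqref{eq:D} has a feasible point with $c=\rho$ that satisfies the hypotheses of Theorem \ref{th:upper} with $d=1$ and $H=\Lambda^4$. However, $\rs_{k'}=\rho$ implies
\[
k'\ge Rk+\frac{R-1}{13}\sqrt\kappa\log\Lambda\ge\frac R{104}\big(k+\sqrt\kappa\log H\big).
\]
\end{theorem}
\begin{proof}
The group $\cR_2$ consists of all sign changes of $x_1,\dots,x_{n-1}$. Let $a:=1-q_2\psi$. Then $\deg a=k$ and $f=a^2/q_2$. Since $a(0)=1$ and $a(\frac12,0,\dots,0)<0$, we have $\rho=0$. The choice $c=0$, $h_2=2\psi-q_2\psi^2$ gives $s_1=0$ and $s_2=a^2$, so it is feasible for \eqref{eq:D}. The ratio $1/q_2$ is transversal with $\alpha=1$ and all other data zero. The norm bounds follow from $\|q_2\|_1=\kappa$ and $\|\psi\|_1\le2\Lambda$.

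Suppose that $\rs_{k'}=0$, and take feasible points with $c\to0$. By \eqref{eq:sum}, their polynomials $s_2$ satisfy $0\le s_2\le a^2-cq_2$ on the ball, so a subsequence converges. The limit $s$ is $\cR_2$-invariant, and
\[
\deg s\le2k',\qquad s\equiv1\pmod{q_2},\qquad0\le s\le a^2\ \text{ on }K.
\]
The polynomial $a$ is irreducible, being of degree one in $x_1$ with coprime coefficients. Its zero set meets the open ball in a smooth hypersurface. Hence $0\le s\le a^2$ forces $a^2\mid s$. The polynomials $\theta_ra$ are distinct and all equal $1$ at the origin, so they are pairwise coprime. By invariance,
\[
s=P\prod_{r\in\cR_2}(\theta_ra)^2,\qquad D:=\deg P\le2k'-2Rk,
\]
and $P=1$ wherever $q_2=0$.

Consider the line $x=(\kappa^{-1/2},0,\dots,0,t)$. On its segment $t^2\le1-1/\kappa$, which lies in $K$, we have
\[
|\theta_ra|\ge\Lambda/\sqrt\kappa-2\ge\sqrt\Lambda\qquad\text{for all }r\in\cR_2.
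\]
So $0\le P\le\Lambda^{1-R}$ on the segment, while $P=1$ at $t=-\frac{\kappa+1}{\kappa-1}$. Rescale the segment to $[-1,1]$. This point then becomes a point $y$ with
\[
y^2-1=\frac{5\kappa^2-2\kappa+1}{(\kappa-1)^3}\le\frac{40}\kappa .
\]
By \eqref{eq:growth}, $D\ge(R-1)\sqrt{\kappa/40}\,\log\Lambda$. Since $2\sqrt{40}<13$, the claim follows.
\end{proof}

\begin{remark}\label{rem:unique}
For $k=2$, the objective is a cubic plus the reciprocal of an affine function. The dense relaxation is exact at order two, while the symmetry adapted one is still inexact at order $2^n$. This also happens with a unique nondegenerate minimizer. Add $\varepsilon\|x-x^*\|^2$ to $p_1$, where $x^*$ is an interior zero of $a$. The dense relaxation stays exact. If $\rs_{2^n}$ were zero along a sequence $\varepsilon\to0$, the same limit argument would produce the forbidden polynomial $s$.
\end{remark}

\section{Examples}\label{sec:ex}
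The first example shows that Theorem \ref{th:criterion} needs transversality. The second shows that our bounds on the growth of the lag are sharp, and the third illustrates the obstruction caused by poles.

\begin{example}[Infinite lag]\label{ex:infinite}
On the unit disc, put $q:=2+x_1$ and consider the convex function
\[
f=\frac{q-4x_2}1+\frac{4x_2^2}q=\frac{(2x_2-q)^2}q .
\]
The line $2x_2=q$ crosses the open disc, so $\rho=0$. The choice $c=0$, $h_2=4x_2-q$ shows that $\rho_1=0$.

Suppose that $\rs_k=0$ for some $k$. As in Theorem \ref{th:lower}, we obtain a polynomial $s\equiv4x_2^2\pmod q$ that is even in $x_2$ and satisfies $0\le s\le(2x_2-q)^2$ on the disc. It is divisible by $(2x_2-q)^2(2x_2+q)^2$. Setting $x_1=-2$ gives $x_2^4\mid x_2^2$, which is absurd. Thus $\lag(1)=\infty$.

If the two ratios are listed in the opposite order, then $\cR_2$ is trivial and $\rs_1=\rho$. So the choice of the first ratio can decide between exactness at order one and exactness at no order.
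\end{example}

\begin{example}[Linear lag]\label{ex:linear}
Fix a sufficiently small $\delta>0$. In variables $(u,v,t)$, let $K$ be defined by
\[
(u-2)(3-u)\ge0,\qquad vt(4-vt)\ge0,\qquad(t^2-1-\delta)(1+2\delta-t^2)\ge0,
\]
and the products of these constraints. Put $q:=1+t^2$ and
\[
f=\frac{(u-v)^2-1}q+\frac1q .
\]
The second ratio is transversal, and $\cR_2$ is generated by $(v,t)\mapsto(-v,-t)$. We have $\rho=0$ and $Z=\{u=v\in[2,3],\ t>0,\ t^2\in[1+\delta,1+2\delta]\}$. We claim that $\lag(k)\ge k/5-O(1)$.

For the dense bound, let $b:=(t-1)^{16}(t+1)^8/4^6$. This is a square, and $b\equiv1\pmod q$. On $K$ it is of order $\delta^{16}$ where $t>0$ and of order $\delta^8$ where $t<0$. With $\eta:=\delta^{15}$, the polynomials $1-b$, $t(\eta-b)$, and $w:=(u-v)^2+t-1$ are therefore positive on $K$, and so lie in $Q$. Take $s_2=b^j$ and $c=-\eta^j$. Then
\[
s_1=(u-v)^2(1-b^j)+b^jw+t(\eta^j-b^j)+\eta^j(q-t)\in Q_{12j+L},
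\]
as one sees by factoring out $1-b$ and $\eta-b$. Hence $\rho_{12j+L}\ge-\delta^{15j}$.

Now take a feasible point for $\rs_k$ with $c=-\varepsilon$. Then $0\le s_2\le3\varepsilon$ on $Z$. By invariance $s_2(0,0,t)=S(t^2)$, where $\deg S\le k$ and $S(-1)=1$. Applying \eqref{eq:growth} to $u\mapsto s_2(u,u,t)$ gives $|S|\le3\varepsilon\cdot10^{2k}$ on $[1+\delta,1+2\delta]$. Applying it to $S$ gives $1\le3\varepsilon(1000/\delta)^k$. For small $\delta$ this yields $\rs_k\le-\frac13\delta^{25k/24}$.

Thus $\rs_{k'}\ge\rho_k$ forces $\frac{25}{24}k'\ge\frac{15}{12}k-O(1)$, which proves the claim. Here $Z_\CC$ is the plane $u=v$, so $\rho-\rho_k\ge C^{-k}$ by Theorem \ref{th:pole}. The logarithm in Corollary \ref{cor:lag} is therefore sharp as well.
\end{example}

\begin{example}[The inequality $a/b+b/a\ge2$]\label{ex:amgm}
On the unit sphere of $\RR^3$, let
\[
f=\frac{1+x_1^2}{1+x_2^2}+\frac{1+x_2^2}{1+x_1^2}.
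\]
Here $F_2=(x_1^2-x_2^2)^2$, so $\tau_2=\rho=2$. On the complex sphere, the numerator and denominator vanish together only at $(\pm\mathbf i,\pm\mathbf i,\pm\sqrt3)$, and Proposition \ref{prop:test} applies. The minimizers include the great circle $x_1=x_2$, whose Zariski closure contains $(\mathbf i,\mathbf i,\sqrt3)$. By Theorem \ref{th:criterion}, $\rho_k$ and $\rs_k$ converge geometrically and never reach $2$, although both ratios are constant on $Z$.
\end{example}

\section{An application to sums of generalized Rayleigh quotients}\label{sec:app}
The problem considered in \cite[Section 6]{GWZ} is to minimize
\[
f(z)=-\sum_{i=1}^N\frac{z^{\mathrm H}A_iz}{z^{\mathrm H}B_iz}\qquad\text{on }\{z\in\CC^n\mid\|z\|^2=1\},
\]
where the $A_i$ are Hermitian and the $B_i$ are positive definite. It is treated as a real problem in $2n$ variables. The minimizers come in circles, so the second order sufficient condition used in \cite{Nie} always fails in these variables. Our comparison with $\tau_k$ still applies.

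\begin{theorem}
Fix $B_1,\dots,B_N$ and $A_2,\dots,A_N$. For almost every Hermitian $A_1$, we have $\rs_k=\rho$ for all large $k$.
\end{theorem}
\begin{proof}
The matrices $P=zz^{\mathrm H}$ with $\|z\|=1$ form the compact real algebraic set
\[
\mathcal P=\{P\mid P=P^{\mathrm H}=P^2,\ \tr P=1\}.
\]
It is nonsingular, since the unitary group acts transitively on it. The objective descends to $\mathcal P$, and $F_\rho$ is a polynomial in the real coordinates of $P$.

The map $\iota(P):=P/\tr(B_1P)$ is an immersion of $\mathcal P$, with left inverse $X\mapsto X/\tr X$. The matrix $A_1$ enters $f$ only through the term $-\tr(A_1\iota(P))$. By Sard's theorem, $f$ is therefore a Morse function on $\mathcal P$ for almost every $A_1$. For such $A_1$, the polynomial $F_\rho$ has finitely many zeros on $\mathcal P$, each with a positive definite Hessian.

By a theorem of Scheiderer \cite{Sch}, a nonnegative polynomial on a compact nonsingular real algebraic set, with finitely many zeros and a positive definite Hessian at each, is SOS modulo the vanishing ideal of that set. Substituting $P=zz^{\mathrm H}$ shows that $F_\rho$ is SOS modulo $1-\|z\|^2$. Hence $F_\rho\in Q$. Each $q_i$ depends only on $P$, so it takes finitely many values on $Z$. The instance is thus pole-free, and Theorem \ref{th:transfer}(ii) completes the proof.
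\end{proof}

\begin{thebibliography}{99}
\bibitem{BW} R.~Berr and T.~W\"ormann, \emph{Positive polynomials on compact sets}, Manuscripta Math., 104 (2001), pp.~135--143.
\bibitem{BHL} F.~Bugarin, D.~Henrion, and J.~B. Lasserre, \emph{Minimizing the sum of many rational functions}, Math. Program. Comput., 8 (2016), pp.~83--111.
\bibitem{GM} L.~Gamertsfelder and B.~Mourrain, \emph{The effective countable generalized moment problem}, arXiv:2501.09385, 2025.
\bibitem{GP} K.~Gatermann and P.~A. Parrilo, \emph{Symmetry groups, semidefinite programs, and sums of squares}, J. Pure Appl. Algebra, 192 (2004), pp.~95--128.
\bibitem{Gla} G.~Glaeser, \emph{Racine carr\'ee d'une fonction diff\'erentiable}, Ann. Inst. Fourier, 13 (1963), pp.~203--210.
\bibitem{GWZ} F.~Guo, J.~Wang, and J.~Zheng, \emph{Exploiting sign symmetries in minimizing sums of rational functions}, arXiv:2405.09419, 2024.
\bibitem{HNY} L.~Huang, J.~Nie, and Y.-X. Yuan, \emph{Finite convergence of moment-SOS relaxations with nonreal radical ideals}, SIAM J. Optim., 34 (2024), pp.~3399--3428.
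\bibitem{JdK} D.~Jibetean and E.~de Klerk, \emph{Global optimization of rational functions: a semidefinite programming approach}, Math. Program., 106 (2006), pp.~93--109.
\bibitem{KMS} S.~Kuhlmann, M.~Marshall, and N.~Schwartz, \emph{Positivity, sums of squares and the multi-dimensional moment problem II}, Adv. Geom., 5 (2005), pp.~583--606.
\bibitem{Nie} J.~Nie, \emph{Optimality conditions and finite convergence of Lasserre's hierarchy}, Math. Program., 146 (2014), pp.~97--121.
\bibitem{NDG} J.~Nie, J.~Demmel, and M.~Gu, \emph{Global minimization of rational functions and the nearest GCDs}, J. Global Optim., 40 (2008), pp.~697--718.
\bibitem{NQTZ} J.~Nie, Z.~Qu, X.~Tang, and L.~Zhang, \emph{A characterization for tightness of the sparse Moment-SOS hierarchy}, arXiv:2406.06882, 2024.
\bibitem{Sad} A.~Sadullaev, \emph{An estimate for polynomials on analytic sets}, Math. USSR-Izv., 20 (1983), pp.~493--502.
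\bibitem{Sch} C.~Scheiderer, \emph{Sums of squares on real algebraic curves}, Math. Z., 245 (2003), pp.~725--760.
\bibitem{STL} C.~Schlosser, M.~Tacchi, and A.~Lazarev, \emph{Convergence rates for the moment-SoS hierarchy}, arXiv:2402.00436, 2024.
\bibitem{Schm} K.~Schm\"udgen, \emph{The $K$-moment problem for compact semi-algebraic sets}, Math. Ann., 289 (1991), pp.~203--206.
\bibitem{Ste} G.~Stengle, \emph{A Nullstellensatz and a Positivstellensatz in semialgebraic geometry}, Math. Ann., 207 (1974), pp.~87--97.
\bibitem{WML} J.~Wang, V.~Magron, and J.~B. Lasserre, \emph{TSSOS: a moment-SOS hierarchy that exploits term sparsity}, SIAM J. Optim., 31 (2021), pp.~30--58.
\end{thebibliography}

\end{document}
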